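# Certainty Equivalence Stabilizes Linear Dynamical Systems Without Safeguards

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze the certainty equivalent controller for an unknown linear dynamical system. It fits a model by least squares, solves the algebraic Riccati equation of that model exactly, and applies the resulting gain with decaying input noise. The gain can be arbitrarily large when the model is nearly non-stabilizable, and existing guarantees rely on a safeguard against this event. We show that no safeguard is needed. When updates follow determinant doubling with a minimum holding time, the controller almost surely stabilizes every controllable system from scratch and has $O(\sqrt T\log T)$ regret. With a constant holding time, its transient cost is polynomial in the inverse failure probability, and this type of dependence is unavoidable. With an explicit doubling schedule, the almost sure guarantees hold for every stabilizable system.

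## 1 INTRODUCTION

We study the oldest learning rule for the linear quadratic regulator (LQR): estimate the dynamics and act as if the estimate were correct (Kalman, 1958). With a small exploratory input, this certainty equivalent (CE) controller has order-optimal regret, provided that it is given a stabilizing gain (Mania et al., 2019; Simchowitz and Foster, 2020).

**Learning from scratch:** Lale et al. (2022) remove the initial gain. Their algorithm StabL instead searches for an optimistic model in a known bounded set of uniformly stabilizable systems. They also run CE from scratch as an experimental baseline, without a guarantee. We ask whether the optimism, the known set, or any other protection is needed.

**Loss of stabilizability:** Least squares may return a model with an unstable mode that is almost uncontrollable. The Riccati gain of such a model is huge. It drowns the exploratory input, so the error that caused it may go uncorrected. This is a classical obstacle in adaptive control, and the classical remedies change the estimate (Lozano and Zhao, 1994; Guo, 1996; Campi and Kumar, 1998).

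**Least squares on explosive data:** A large state does not ensure accurate estimates. Least squares is inconsistent for some explosive closed loops (Phillips and Magdalinos, 2013; Sarkar and Rakhlin, 2019). Poor models and unstable trajectories could therefore sustain each other forever.

**Table 1:** What earlier guarantees require.

| Work | Prior knowledge | Addition to CE with input noise |
|---|---|---|
| Guo (1996) | None | Weighted least squares, randomized estimates |
| Simchowitz and Foster (2020) | Stabilizing gain | Warm-up, projection |
| Wang and Janson (2021); Lu and Mo (2023) | Stabilizing gain | Fallback to that gain |
| Lale et al. (2022) | Norm and stability bounds | Constrained optimistic search |
| **This paper** | **None** | **None** |

### Contributions:

**1)** Under the update rule of StabL, we prove that plain CE stabilizes every controllable system, with any number of states and inputs. There is no exceptional set of parameters, and no bound is imposed on the estimates, gains or states.

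**2)** Under an explicit doubling schedule, we prove the same for every stabilizable system.

**3)** In both cases the regret is $O(\sqrt T\log T)$ almost surely. In the first case, a constant holding time gives a transient cost polynomial in $1/\delta$ with probability $1-\delta$. We show that this controller admits no polylogarithmic bound of that kind.

## 2 PRELIMINARIES

**Notation:** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\rho(\cdot)$ for the spectral radius. For a column $z$ and a row $g$, let $\|z\|_M^2=z^\top Mz$ and $\|g\|_M^2=gMg^*$. Constants $C$ depend only on the dimensions. Constants $c$ may also depend on the system, the noise law and the design parameters. Both may change from line to line.

The system is
$$x_{t+1}=A_*x_t+B_*u_t+w_t=\Theta_*z_t+w_t,\qquad z_t=[x_t;u_t]\in\mathbb R^p,$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^d$, $p=n+d$ and $x_0$ fixed. Let $\pi=[I_n\ 0]$, so that $\pi z_t=x_t$.

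**Assumption 2.1 (Noise).** The $w_t$ are i.i.d., centered and sub-Gaussian, and have a bounded density.

The stage cost is $c_t=x_t^\top Qx_t+u_t^\top Ru_t$ with $Q,R\succ0$. A model $\Theta=[A\ B]$ is *stabilizable* if $\rho(A+BK)<1$ for some $K$. Its *controllable subspace* is the range of $[B\ AB\ \cdots\ A^{n-1}B]$, and it is *controllable* if this range is $\mathbb R^n$.

For stabilizable $\Theta$, let $P(\Theta)\succ0$ and $K(\Theta)$ solve the Riccati equations
$$K=-(R+B^\top PB)^{-1}B^\top PA,\qquad P=Q+K^\top RK+(A+BK)^\top P(A+BK).$$
Then $x^\top Px$ is the least total cost of a noiseless trajectory from $x$. With $P_*=P(\Theta_*)$, $K_*=K(\Theta_*)$ and $J_*=\mathbb E\,w_0^\top P_*w_0$, the regret is $\mathrm R(T)=\sum_{t<T}(c_t-J_*)$.

## 3 THE CERTAINTY EQUIVALENT CONTROLLER

Fix any $\lambda,\sigma_\nu>0$ and put
$$V_t=\lambda I+\sum_{s<t}z_sz_s^\top,\qquad \hat\Theta_t=\Big(\sum_{s<t}x_{s+1}z_s^\top\Big)V_t^{-1}.$$

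> **Algorithm 1 (CE).** Set $t_0=0$. For epochs $k=0,1,\dots$:
> 1. Set $\Theta_k=[A_k\ B_k]=\hat\Theta_{t_k}$ and $K_k=K(\Theta_k)$. If the Riccati equation has no solution, set $K_k=0$.
> 2. For $t_k\le t<t_{k+1}$, apply $u_t=K_kx_t+\nu_t$ with independent $\nu_t\sim\mathcal N(0,\sigma_\nu^2(t+1)^{-1/2}I)$.

Write $U_k=V_{t_k}$ and $P_k=P(\Theta_k)$. We consider two choices of update times.

**Schedule F (fast).** For a nondecreasing positive integer holding time $H(\cdot)$,
$$t_{k+1}=\min\{t\ge t_k+H(t_k):\det V_t\ge2\det U_k\}.$$
For constant $H$ this is the rule of StabL. Our proofs also allow any earlier non-anticipating update that respects the holding time, such as an update every $H$ steps.

**Schedule D (doubling).**
$$t_{k+1}=2t_k+\lceil(\|K_k\|+m_k)^8\rceil,\qquad m_k=\log\big(3+t_k+\operatorname{tr}U_k+|x_{t_k}|^2\big).$$

## 4 THEORETICAL ANALYSIS

### 4.1 Challenges Without a Safeguard

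The usual bound on the squared estimation error has order $\log\det V_t/\lambda_{\min}(V_t)$. Here the numerator can grow faster than $t$. Meanwhile the exploration guarantees only about $t^{-1/2}(1+\|K_k\|)^{-2}$ per step for the denominator. So the bound says nothing until both gains and states are under control. We obtain this control from the fluctuations that the noise creates in the estimate.

### 4.2 Fast Stabilization of Controllable Systems

**Theorem 4.1 (No blow-up).** There are $H_0$ and $C$, depending only on $n,d$, with the following property. Let $\Theta_*$ be controllable, let Assumption 2.1 hold, and use Schedule F with $\lim_tH(t)\ge H_0$. Then almost surely, for all large $T$,
$$\max_{t\le T}|z_t|\le T^{H(T)^C}.$$
If $H(0)\ge H_0$, this bound holds with probability at least $1-T^{-2}$ for each $T\ge c$.

The proof does not compute $H_0$, but the choice $H(t)=\lceil\log(t+2)\rceil$ always qualifies.

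The proof is in Appendices A–D. A huge Riccati solution requires an almost uncontrollable estimate, and we show that the noise normally raises the controllable dimension of the estimate in each epoch. This fails only if every poorly excited functional of $z_t$ is close to the form $v[\mu I-A_*,\ -B_*]$. In that case $vx_t$ follows a scalar linear recursion, and we show that it too was poorly excited at an earlier time. Repeating the argument produces a vector orthogonal to the true controllable subspace, which is impossible.

### 4.3 Stabilizable Systems

**Theorem 4.2 (Consistency).** Let $\Theta_*$ be stabilizable, let Assumption 2.1 hold, and use Schedule D. Then $\Theta_k\to\Theta_*$ almost surely.

Appendix E shows that the Riccati gain is random enough to avoid the closed loops on which least squares is inconsistent. Schedule D holds each gain long enough to benefit from this.

### 4.4 Regret Upper Bound

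**Theorem 4.3 (Stability and regret).** Assume the setting of Theorem 4.2, or that of Theorem 4.1 with $H(t)$ at most polylogarithmic. There are a deterministic $c$ and an almost surely finite $T_*$ such that
$$\sum_{s<t}|z_s|^2\le ct,\qquad\|\hat\Theta_t-\Theta_*\|^2\le\frac{c\log t}{\sqrt t}\qquad(t\ge T_*),$$
$$\mathrm R(T)\le c\,\big(T_*+\sqrt T\log T\big)\qquad(T\ge1).$$
Under Schedule F with constant $H\ge H_0$, we have $T_*\le c\,\delta^{-H^C}$ with probability at least $1-\delta$.

The order $\sqrt T$ matches the lower bound of Simchowitz and Foster (2020). The polynomial dependence on $1/\delta$ is intrinsic to the exact Riccati gain.

**Proposition 4.4 (Heavy tail).** Let $n=d=1$ and $x_0=0$, let the noise be Gaussian, and use Schedule F with constant $H\ge2$. For all small $\delta$, $\Pr(c_H\ge\delta^{-2}/c)\ge\delta/c$. In particular, the expected cost is infinite.

Both results are proved in Appendix F.

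## 5 RELATED WORK

**Self-tuning regulators:** Guo and Chen (1991) proved stability of least-squares minimum-variance control, and Liu (2026) studies that problem with an unknown input gain. For LQ control, Guo (1996) combines weighted least squares with a random modification that keeps the estimates controllable. Liu and Zhao (2026) prove stability and optimality for stabilizable systems with a switching design. Our anti-concentration step plays the role of Guo's modification, but uses only noise that is already present.

**Unmodified estimates:** Bayesian embedding treats ordinary least squares outside an unspecified null set of parameters (Sternby, 1977; Kumar, 1990). For some control laws that set is nonempty (Nassiri-Toussi and Ren, 1994), so the method does not certify a given system.

**Finding a stabilizing controller:** Abbasi-Yadkori and Szepesvári (2011) and Lale et al. (2022) use optimism over a known set, and Chen and Hazan (2021) use large probing inputs. Faradonbeh et al. (2019) draw random gains to obtain identifiable closed loops, and Appendix E borrows this idea. The counting argument in Lemma B.1 is related to the subspace argument of Abbasi-Yadkori and Szepesvári. Our excitation bounds use the small-ball method of Simchowitz et al. (2018).

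## 6 CONCLUSION

Loss of stabilizability gives the CE controller a heavy-tailed transient, but it does not prevent stabilization or $\tilde O(\sqrt T)$ regret. Two cases remain open: recomputing the gain at every step, and Schedule F on stabilizable systems that are not controllable. We give no transient bound for Schedule D, and our transient bound for Schedule F does not improve on those of algorithms that use prior knowledge.

---

# Supplementary Material

Appendix A proves anti-concentration of the estimates. Appendix B bounds the states in terms of the Riccati solutions, and Appendix C treats scalar exponential signals. Appendix D proves Theorem 4.1, Appendix E proves Theorem 4.2, and Appendix F gives the regret analysis.

In Appendices A–D, $\Theta_*$ is controllable and Schedule F is used. Let $D_j(\Theta)$ be the sum of the squared $j\times j$ minors of $[B\ AB\ \cdots\ A^{n-1}B]$. Fix a large $T$ that exceeds $\|\Theta_*\|$, $\|Q^{\pm1}\|$, $\|R^{\pm1}\|$, $\lambda^{\pm1}$, $\sigma_\nu^{\pm1}$, $|x_0|$, $1/D_n(\Theta_*)$ and the density bound. Only times up to $T$ are considered. Write
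$$H=H(T),\qquad L_k=A_k+B_kK_k,\qquad F_k=A_*+B_*K_k,\qquad\Delta(\mu)=\mu\pi-\Theta_*.$$

## A ANTI-CONCENTRATION OF THE ESTIMATES

### A.1 The Good Event

Let $\|\phi\|$ be the largest absolute coefficient of a polynomial $\phi$. If $\phi\ne0$ has degree at most $r$ in $m$ variables, the set $\{\xi\in[-1,1]^m:|\phi(\xi)|\le\epsilon\|\phi\|\}$ has volume at most $C_{m,r}\epsilon^{1/r}$ (Carbery and Wright, 2001). Suppose $m,r\le C$ and $\xi$ has density at most $T^C$. After rescaling, outside an event of probability $T^{-6}$,
$$\max_i|\xi_i|\le T\quad\Longrightarrow\quad|\phi(\xi)|\ge T^{-C}\|\phi\|.\tag{1}$$

Let $N=12p^4$. For each pair of times with $t+N\le t'\le T$, continue the trajectory from $t$ to $t'$ with the gain computed from $\hat\Theta_t$. Condition on everything except $\xi=(w_s,\nu_s)_{t\le s<t+N}$. The following are polynomials in $\xi$ of degree at most $C$:

- **(a)** $D(\hat\Theta_{t'})(\det V_{t'})^{\deg D}$, for $D\in\{D_1,\dots,D_n\}$.
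- **(b)** $\|z_{t+i}\|^2_{V_t^{-1}}$, for $0\le i\le n$.
- **(c)** $|fx_s|^2$ for $t<s\le t'$, where $f$ is a chosen unit left eigenvector of the true closed loop, for an eigenvalue of largest modulus.
- **(d)** The determinant of the square matrix of order $p(n+2)$ whose $i$th column stacks the $i$th block of $n+2$ consecutive pairs $(w_s,\nu_s)$.

Let $\mathcal E_T$ be the event that $|w_s|,|\nu_s|\le T$ for $s\le T$ and that (1) holds for all these polynomials. A union bound gives $\Pr(\mathcal E_T)\ge1-T^{-2}$. We work on $\mathcal E_T$ from now on.

Stack the noises and regressors as columns of $W$ and $Z$. Then $\hat\Theta_t-\Theta_*=[W,-\sqrt\lambda\Theta_*][Z,\sqrt\lambda I]^\top V_t^{-1}$, so
$$\|(\hat\Theta_t-\Theta_*)V_t^{1/2}\|\le T^C,\qquad\|\hat\Theta_t\|\le T^C.\tag{2}$$

### A.2 Perturbing an Epoch

Take an epoch of length at least $N$ with $t_{k+1}\le T$. A sequence $\zeta_s\in\mathbb R^p$ is *admissible* if it is supported on $t_k<s<t_k+N$ and $\sum_s\zeta_sz_s^\top=0$. Its *size* is $\|\zeta\|=1+\sum_s(|\zeta_s|+|K_k\pi\zeta_s|)$. Replacing $z_s$ by $z_s+\zeta_s$ turns $\Theta_{k+1}$ into
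$$\Theta^\zeta=\Big(\Theta_{k+1}U_{k+1}+\sum_s\big[x_{s+1}\zeta_s^\top+\pi\zeta_{s+1}z_s^\top+\pi\zeta_{s+1}\zeta_s^\top\big]\Big)\Big(U_{k+1}+\sum_s\zeta_s\zeta_s^\top\Big)^{-1}.\tag{3}$$
This replacement adds $\pi\zeta_{s+1}-\Theta_*\zeta_s$ to $w_s$ and $[-K_k\ I]\zeta_s$ to $\nu_s$. It moves $\xi$ by at most $T^C\|\zeta\|$, leaves later noises unchanged, and does not decrease the Gram determinant. Since $|\phi(\xi')|\le C\|\phi\|(1+|\xi'|)^C$, item (a) gives, simultaneously for all admissible $\zeta$,
$$D(\Theta^\zeta)\le(T\|\zeta\|)^C\,D(\Theta_{k+1}).\tag{4}$$

**Lemma A.1 (Two perturbations).** The following sequences can be placed in $(t_k,t_k+N)$ with separated supports.

(i) Given a sequence in $\mathbb R^p$ of length at most $p(2n+1)$, there is a $\zeta$ made of separated scalar multiples of it, with squared multipliers summing to one, such that
$$\textstyle\sum\zeta_sz_s^\top=0,\qquad\sum x_{s+1}\zeta_s^\top=0,\qquad\sum\pi\zeta_{s+1}z_s^\top=0.$$

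(ii) Given $e\in\mathbb R^n$, there are scalars $a_s$ with $|a_s|\le T^C(1+\rho(F_k))^n|e|$ and
$$\textstyle\sum a_sz_s=0,\qquad\sum a_sz_{s-1}=0,\qquad\sum a_sx_{s+1}=e.$$

*Proof.* (i) Use $3p^2+1$ copies. The conditions are at most $3p^2$ homogeneous linear equations in the multipliers.

(ii) Let $\sum_{i\le n}\chi_iX^i$ be the characteristic polynomial of $F_k$. By Cayley–Hamilton,
$$\sum_i\chi_ix_{r+i}=\sum_{i<n}M_i(w_{r+i}+B_*\nu_{r+i}),\qquad M_{n-1}=I,\tag{5}$$
with $M_i$ independent of $r$. Index the blocks in (d) as $[r-1,r+n]$. The matrix in (d) has an inverse of norm at most $T^C$. So there are weights $|b_r|\le T^C|e|$ such that $\sum_rb_r\nu_{r+i}$ and $\sum_rb_rw_{r+i}$ vanish for all $-1\le i\le n$, except that $\sum_rb_rw_{r+n}=e$. Set $a_{r+i}=b_r\chi_i$. The claims follow from (5) at $r-1,r,r+1$ and from $u_s=K_kx_s+\nu_s$. ∎

A *loop* of $\Theta$ is a finitely supported sequence with $\pi y_{s+1}=\Theta y_s$ for all $s$. If $\mathcal X$ is the controllable subspace, each vector of $\mathcal X\oplus\mathbb R^d$ lies on a loop of length $2n+1$: steer to it and then back to zero. Hence some loop of length at most $p(2n+1)$ passes through any given basis of this space. This holds over any field.

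If Lemma A.1(i) is applied to a loop of $\Theta$ with Gram matrix $\Omega$, then (3) gives
$$\Theta^{\tau\zeta}=\Theta+(\Theta_{k+1}-\Theta)U_{k+1}(U_{k+1}+\tau^2\Omega)^{-1}.\tag{6}$$

**Lemma A.2 (Growth in one epoch).** $\Theta_{k+1}$ is controllable, and
$$\|P_{k+1}\|\le T^C/D_n(\Theta_{k+1})\le(T+\|K_k\|)^C.$$

*Proof.* The true system has a loop with entries at most $T^C$ and $\Omega\succeq I$. By (2) and (6), $\|\Theta^{\tau\zeta}-\Theta_*\|\le T^C/\tau$. For $\tau$ a suitable power of $T$, we get $D_n(\Theta^{\tau\zeta})\ge1/(2T)$, and (4) bounds $D_n(\Theta_{k+1})$ from below. Since $D_n$ is the determinant of the $n$-step controllability Gramian, steering a unit state to zero costs at most $T^C/D_n$. ∎

## B BOUNDEDNESS OF STATES

Through Appendix D, assume there is an index $k_0$ with
$$t_{k_0}\le T,\qquad h:=H(t_{k_0})\ge N,\qquad\|P_{k_0}\|\le T,\qquad|z_s|\le2T\ \ (s\le t_{k_0}).\tag{7}$$
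For $k\ge k_0$ let $\ell_k=\log\max(T,\|P_{k_0}\|,\dots,\|P_k\|)$. Since $\|K_k\|^2\le T\|P_k\|$, Lemma A.2 gives $\ell_{k+1}\le C\ell_k$.

We use the following elementary fact. If a vector sequence obeys a monic scalar recursion of order at most $n$ whose roots have modulus at most $\varrho<1$, its generating function gives
$$\sum_{i\ge0}|y_i|\le C(1-\varrho)^{-n}\max_{i<n}|y_i|.\tag{8}$$

**Lemma B.1.** Let $\kappa\ge k_0$, $t_\kappa\le T$ and $\Lambda=e^{\ell_\kappa}$. Then $|z_s|\le\Lambda^{CH}$ for $s<t_{\kappa+1}$. Moreover, $\rho(F_k)\le3\Lambda^{C/h}$ for all but $C$ indices $k\in[k_0,\kappa)$.

*Proof.* For $k_0\le k\le\kappa$, the Riccati equation gives $\|K_k\|\le\Lambda$ and $\|L_k^i\|\le\Lambda(1-\Lambda^{-2})^{i/2}$. Define the *plan* $z_i^\circ=[I;K_k]L_k^ix_{t_k}$. Its total cost is $J_k^2$, where $J_k=\|x_{t_k}\|_{P_k}$. During epoch $k$,
$$x_{s+1}=L_kx_s+(\Theta_*-\Theta_k)z_s+B_k\nu_s+w_s.\tag{9}$$
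Let $\gamma_k(s)=1+\max_{t_k\le r<s}\|z_r\|_{U_k^{-1}}$. By (2) and (9), $x_s$ is within $\Lambda^C\gamma_k(s)$ of the plan for $s\le t_{k+1}$, and so is $z_s$ for $s<t_{k+1}$. If $t_k+H\le s<t_{k+1}$, the determinant has not doubled, so $\gamma_k(s)\le2$. For earlier $s$ use $\|F_k\|\le\Lambda^C$. Throughout the epoch, therefore,
$$|z_s|\le\Lambda^{CH}(1+J_k).\tag{10}$$

*Successive values.* Let $k<\kappa$ and $\gamma_k=\gamma_k(t_{k+1})$. Comparing the first $n$ planned and actual vectors, and applying (8), gives $\sum_i\|z_i^\circ\|_{U_k^{-1}}\le\Lambda^C\gamma_k$. By (2), $\sum_i|(\Theta_{k+1}-\Theta_k)z_i^\circ|\le\Lambda^C\gamma_k$. With $c_i^\circ$ the planned stage cost, the Bellman inequality for $\Theta_{k+1}$ yields
$$\|\pi z_i^\circ\|_{P_{k+1}}\le\big(c_i^\circ+\|\pi z_{i+1}^\circ\|_{P_{k+1}}^2\big)^{1/2}+\|(\Theta_{k+1}-\Theta_k)z_i^\circ\|_{P_{k+1}}.$$
Iterating from $i=t_{k+1}-t_k$ gives
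$$J_{k+1}\le J_k+\Lambda^C\gamma_k.\tag{11}$$

*Exceptional epochs.* Let $\eta=\Lambda^{-C_1}$ with $C_1(n,d)$ large, and put
$$\Psi(V)=\det(V^{-1}+\eta^2I)=\det(I+\eta^2V)/\det V.$$
The sequence $\Psi(U_k)$ decreases and lies in $[\eta^{2p},(2T)^p]$. Call epoch $k$ *exceptional* if $\Psi(U_{k+1})<\Lambda^{-2}\Psi(U_k)$. There are at most $p(C_1+1)$ such epochs.

If $zz^\top\preceq U_{k+1}-U_k$, then $\Psi(U_{k+1})/\Psi(U_k)\le(1+\eta^2|z|^2)/(1+\|z\|^2_{U_k^{-1}})$. In a non-exceptional epoch, every such $z$ thus satisfies
$$\|z\|_{U_k^{-1}}\le\Lambda(1+\eta|z|).\tag{12}$$
Hence $\gamma_k\le2\Lambda+\eta\Lambda^C(J_k+\gamma_k)$, with $C$ independent of $C_1$. For large $C_1$, (11) becomes $J_{k+1}\le(1+1/T)J_k+\Lambda^C$. In an exceptional epoch, (10) and (11) give $1+J_{k+1}\le\Lambda^{CH}(1+J_k)$. There are at most $T$ epochs, so $J_k\le\Lambda^{CH}$, and (10) proves the first claim.

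*Spectral radius.* Let epoch $k$ be non-exceptional with $\rho(F_k)\ge3$. Factor the characteristic polynomial of $F_k$ as $\chi^-\chi^+$, with roots of modulus $<2$ and $\ge2$ respectively. Let $z_s'=\sum_i\chi_i^-z_{s+i}$ and $x_s'=\pi z_s'$, and take $s=t_k+h-2n$. Inequality (12) applies to $3^{-n}z'_{s+i}$ for $i<n$, so filtering (9) gives
$$|x'_{s+i}-L_k^ix_s'|\le\Lambda^C(1+\eta|x_s'|)\qquad(i\le n).$$
By (5), $|\sum_i\chi_i^+x'_{s+i}|\le\Lambda^C$. Therefore $|\chi^+(L_k)x_s'|\le\Lambda^C(1+\eta|x_s'|)$.

Since $L_k$ is stable, $|\det\chi^+(L_k)|\ge1$, and so $\|\chi^+(L_k)^{-1}\|\le\Lambda^C$. For large $C_1$ it follows that $|x_s'|\le\Lambda^C$.

Let $f$ be as in (c), with eigenvalue $\mu$. Then $fx_s'=\chi^-(\mu)fx_s+O(\Lambda^C)$ and $|\chi^-(\mu)|\ge1$, so $|fx_s|\le\Lambda^C$. The coefficient of $w_{t_k}$ in $fx_s$ is $\mu^{h-2n-1}f$. Item (c) now gives $|\mu|^{h-2n-1}\le\Lambda^C$. ∎

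## C SCALAR EXPONENTIAL SIGNALS

An exploding scalar signal contradicts the plan in every epoch. Each such contradiction increases $\log\det V_t$, which limits how large the signal can become.

**Lemma C.1.** Let $\kappa$ be as in Lemma B.1. Let $y_s=vx_s$ for a complex unit row $v$, let $\mu\in\mathbb C$, and put $\omega=\log(T(1+|\mu|))$. Suppose $|y_{s+1}-\mu y_s|\le\beta$ for $s<t_\kappa$, where $\beta\ge e^\omega$. Then
$$\log|y_s|\le C\log\beta+CH\sqrt{\omega\ell_\kappa}\qquad(s\le t_\kappa).$$

*Proof.* If $|\mu|\le1+1/T$, run the recursion forward. If $\omega>\ell_\kappa$, use Lemma B.1. Otherwise, running the recursion backward gives $|y_s|\le|y_t|+T\beta$ for $s\le t\le t_\kappa$, so it suffices to bound $y_{t_\kappa}$. For $k_0\le k<\kappa$ and $\Gamma_k=\det U_{k+1}/\det U_k$, we claim
$$|y_{t_k}|\le(\beta\Gamma_k)^C,\qquad|y_{t_{k+1}}|+\beta\le e^{CH\omega}(|y_{t_k}|+\beta).\tag{13}$$

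For the first bound, let $G_i=U_k^{-1/2}[I;K_k]F_k^i$. Since $\|z_{t_k+i}\|^2_{U_k^{-1}}\le\Gamma_k$, the constant and quadratic terms of the polynomials (b) give $|G_ix_{t_k}|+\|G_i\|\le T^C\Gamma_k$ for $i<n$. The plan satisfies
$$U_k^{-1/2}z_i^\circ=G_ix_{t_k}+\sum_{j<i}G_{i-1-j}(\Theta_k-\Theta_*)z_j^\circ.$$
By (2) and induction, $\|z_i^\circ\|_{U_k^{-1}}\le(T\Gamma_k)^C$ for $i<n$.

The hypothesis and (2) give $\|v(\mu\pi-\Theta_k)\|_{U_k}\le\beta^C$. Hence $vL_k^ix_{t_k}=\mu^iy_{t_k}+O((\beta\Gamma_k)^C)$ for $i\le n$. Cayley–Hamilton gives $|\det(\mu I-L_k)\,y_{t_k}|\le(\beta\Gamma_k)^C$, and this determinant has modulus at least $T^{-n}$.

The second bound is immediate if the epoch has at most $H$ steps. Otherwise $V_{t_{k+1}-1}\preceq2U_k$, so $|y_{t_{k+1}-2}|\le2\|v\pi\|_{U_k}\le T^C(|y_{t_k}|+\beta)$. Two further steps of the recursion finish the proof of (13).

Let $r=\lceil\sqrt{\ell_\kappa/\omega}\rceil$. By Lemma B.1, $\sum_k\log\Gamma_k\le CH\ell_\kappa$. So either $\kappa-k_0<r$, or one of the $r$ epochs before $\kappa$ has $\log\Gamma_k\le CH\ell_\kappa/r$. Start from (7) in the first case and from the first bound in (13) in the second. Then apply the second bound at most $r$ times. ∎

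## D BOUNDING THE RICCATI SOLUTIONS

**Proposition D.1.** There is $H_0=H_0(n,d)$ such that, on $\mathcal E_T$ and under (7) with $h\ge H_0$, we have $\ell_k\le H^{H_0}\log T$ whenever $k\ge k_0$ and $t_k\le T$.

### D.1 Separating Scales

Suppose the proposition is false. For each integer $i\ge N$, choose a system, horizon and trajectory with $h\ge i$ and $\ell_k>H^i\log T$ for some $k$. Fix a nonprincipal ultrafilter and regard these sequences of data as elements of the ultrapower ${}^*\mathbb R$.

The preceding lemmas remain valid there, because their constants do not depend on $i$. Both $h$ and $H$ now exceed every ordinary integer. We write $a\ll b$ if $ra\le b$ for every ordinary integer $r$.

For *levels* $m=1,\dots,2n+1$, let $\kappa_m$ be the first epoch with $\ell_k\ge H^{4m}\log T$, and put $\ell^{(m)}=\ell_{\kappa_m}$. Then
$$H^{4m}\log T\le\ell^{(m)}=\log\|P_{\kappa_m}\|\le CH^{4m}\log T.\tag{14}$$
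With $r$ ranging over ordinary positive integers, define
$$\mathcal O_m=\{a:|a|\le e^{\ell^{(m)}/r}\text{ for all }r\},\qquad\mathfrak m_m=\{a:|a|\le e^{-\ell^{(m)}/r}\text{ for some }r\}.$$
This is a variant of Robinson's asymptotic numbers (Lightstone and Robinson, 1975). The set $\mathcal O_m$ is a convex subring containing $T$, and $\mathfrak m_m$ is its maximal ideal. The residue field of a convex subring of a real closed field is real closed (Cherlin and Dickmann, 1983). So $\mathbb F=\mathcal O_m/\mathfrak m_m$ is real closed, and $\mathbb F[\sqrt{-1}]$ is algebraically closed.

At a fixed level, we call elements of $\mathcal O_m$ *finite* and denote residues by a bar. Complex quantities are treated by real and imaginary parts. A unit row $g$ of length $p$ is *weak at level $m$* if $\|g\|_{U_{\kappa_m}}\in\mathcal O_m$.

### D.2 The Form of a Weak Functional

**Lemma D.2.** If $g$ is weak at level $m$, there are a unit row $v$ and finite complex $\mu,\alpha$ with $v\Delta(\mu)\equiv\alpha g\pmod{\mathfrak m_m}$.

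*Proof.* **Step 1: choice of an epoch.** The matrix $P_{\kappa_m}$ is not finite. By Lemma A.2 and (7), for every ordinary $r$ the index $k=\kappa_m-r$ exceeds $k_0$ and $P_k$ is not finite. Thus $D_n(\Theta_k)\in\mathfrak m_m$, and the controllable subspace of $\bar\Theta_k$ has dimension $j_k<n$.

Let $S_k$ be the residue of $U_k^{-1}$. Its kernel increases with $k$, so it changes at most $p$ times. By Lemma B.1, $\rho(F_k)$ is finite with at most $C$ exceptions. So some $n$ consecutive indices $k=\kappa_m-r$ have both $\ker S_k=\ker S_{k+1}$ and finite $\rho(F_k)$. The dimension $j_k$ cannot increase at all $n$ of them. Fix one with $j_{k+1}\le j_k=:j$.

Put $S=S_{k+1}$. By (2), both $\bar\Theta_k$ and $\bar\Theta_{k+1}$ agree with $\bar\Theta_*$ on $\ker S$. In particular, $\bar\Theta_{k+1}-\bar\Theta_k=YS$ for some matrix $Y$ over $\mathbb F$.

**Step 2: directions of finite gain.** Let $\mathcal X$ be the controllable subspace of $\bar\Theta_k$, and let $\mathcal Y=\mathcal X\oplus\mathbb F^d$. We claim that each $x\in\mathcal X$ has a lift $\tilde x$ with $K_k\tilde x$ finite.

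By pole placement, there is a finite $K'$ such that $M=A_k+B_kK'$ has a residue that is nilpotent on $\mathcal X$. Factor the characteristic polynomial of $M$ as $\chi^-\chi^+$, with roots of modulus $\le1/2$ and $>1/2$ respectively. Both factors have finite coefficients and $|\chi^+(0)|\ge2^{-n}$. So the residue of $\chi^+(M)$ is invertible on $\mathcal X$.

Hence $x$ has a lift $\tilde x=\chi^+(M)x'$ with $x'$ finite. Since $\chi^-(M)\tilde x=0$, (8) shows that the feedback $K'$ has finite cost from $\tilde x$. So $\tilde x^\top P_k\tilde x$ is finite, and therefore so is $K_k\tilde x$.

**Step 3: a family of perturbed estimates.** Take a loop of $\bar\Theta_k$ that spans $\mathcal Y$, with Gram matrix $\Omega$. Lift it using Step 2, and let $\zeta'$ be given by Lemma A.1(i). Fix $e\in\mathbb F^n$ and $y\in\mathcal Y$. Let $a_s$ be given by Lemma A.1(ii) for a lift of $e$, and let $\tilde y$ be a lift of $y$ from Step 2. For finite $\theta$, the sequence
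$$\zeta_s=\theta^2\zeta_s'+\theta a_s\tilde y$$
is admissible and has finite size. Put
$$a^{(0)}=\sum\bar a_s^2,\qquad a^{(1)}=\sum\bar a_s\bar a_{s+1},\qquad b=a^{(1)}\pi y-a^{(0)}\bar\Theta_ky\in\mathcal X.$$
Taking residues in (3), and writing $\theta$ also for its residue, gives
$$\bar\Theta^\zeta=\bar\Theta_k+\big(Y+\theta ey^\top+\theta^2by^\top\big)S(I+\Xi S)^{-1},\qquad\Xi=\theta^4\Omega+\theta^2a^{(0)}yy^\top.$$
By (4) with $D=D_{j+1}$, the controllability matrix of this model has rank at most $j$ for every $\theta\in\mathbb F$. The same therefore holds when $\theta$ is an indeterminate.

Expand in $\varepsilon=1/\theta$. Let $\Pi$ be the orthogonal projector onto $(S^{1/2}\mathcal Y)^\perp$, and let $\Omega_1$ be the pseudoinverse of $S^{1/2}\Omega S^{1/2}$. Then
$$S(I+\Xi S)^{-1}=S^{1/2}\big(\Pi+\varepsilon^4\Omega_1+O(\varepsilon^6)\big)S^{1/2}.$$
Since $y^\top S^{1/2}\Pi=0$, we obtain
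$$\bar\Theta^\zeta=\Theta_\infty+\varepsilon^2bq+\varepsilon^3eq+O(\varepsilon^4),\qquad q=y^\top S^{1/2}\Omega_1S^{1/2}.\tag{15}$$
Here $\Theta_\infty=\bar\Theta_k+YS^{1/2}\Pi S^{1/2}$ agrees with $\bar\Theta_k$ on $\mathcal Y$ and does not depend on $e$ or $y$.

**Step 4: the rank condition at order $\varepsilon^3$.** The model $\Theta_\infty$ has controllable subspace $\mathcal X\ne\mathbb F^n$. So over $\mathbb F[\sqrt{-1}]$ there are $\mu$ and a row $f\ne0$ with $f\mathcal X=0$ and $f\Theta_\infty=\mu f\pi$.

Modulo $\varepsilon^3$, the model (15) maps $\mathcal Y$ into $\mathcal X$. Its controllability matrix has rank at most $j$, and has range $\mathcal X$ at $\varepsilon=0$. Its controllable subspace is therefore a graph $\{x+\varepsilon^3Xx\}$ over $\mathcal X$, where $X=X_0+O(\varepsilon)$ takes values in a fixed complement of $\mathcal X$.

This graph is invariant and contains the range of the input matrix. For $z\in\mathcal Y$ it follows that
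$$\bar\Theta^\zeta\big(z+\varepsilon^3\pi^\top X\pi z\big)=x'+\varepsilon^3Xx',$$
where $x'=\bar\Theta_kz+O(\varepsilon)$ has coefficients in $\mathcal X$. Apply $f$ and compare coefficients of $\varepsilon^3$:
$$(fe)\,qz=fX_0(\bar\Theta_kz-\mu\pi z).\tag{16}$$

Let $\mathcal K$ be the kernel of $\mu\pi-\bar\Theta_k$ on the complexification of $\mathcal Y$. This map takes values in the complexification of $\mathcal X$, so $\dim\mathcal K\ge d$. Choose $e$ with $fe\ne0$. By (16), each $z\in\mathcal K$ satisfies $qz=0$ for all $y\in\mathcal Y$. Since $\Omega_1$ is positive definite on $S^{1/2}\mathcal Y$, this gives $\mathcal K\subseteq\ker S$.

On $\ker S$ the estimate agrees with the truth, so $\mathcal K\subseteq\ker\bar\Delta(\mu)$. The system $\bar\Theta_*$ is controllable because $D_n(\Theta_*)\ge1/T$. By the Hautus test, $\ker\bar\Delta(\mu)$ has dimension exactly $d$. Therefore
$$\ker\bar\Delta(\mu)=\mathcal K\subseteq\ker S.$$
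Since $gU_{k+1}^{1/2}$ is finite, $\bar g$ vanishes on $\ker S$. So $\bar g$ is a nonzero element of the row space of $\bar\Delta(\mu)$. Lifting and normalizing proves the lemma. ∎

### D.3 Proof of Proposition D.1

**Passing to lower levels.** Suppose $g$ is weak at a set of levels with largest element $m$, and take $v,\mu,\alpha$ from Lemma D.2. We claim that $v\pi$ is weak at all the remaining levels of the set, with at most one exception.

Let $m'<m$ belong to the set, and put $\ell'=\ell^{(m')}$ and $y_s=vx_s$. Up to time $t_{\kappa_{m'}}$, Lemma B.1 gives $|z_s|\le e^{CH\ell'}$, and $H\ell'\ll\ell^{(m)}$. So the error $v\Delta(\mu)-\alpha g$ contributes at most one when applied to these $z_s$. Also $|\alpha|\le2T(1+|\mu|)$. Consequently
$$|y_{s+1}-\mu y_s|\le(1+|\mu|)\beta'\quad(s<t_{\kappa_{m'}}),\qquad\text{with }T\le\beta'\in\mathcal O_{m'}.$$

- If $H\ell'\ll\log(1+|\mu|)$, dividing by $\mu$ gives $|y_s|\le1+2\beta'$.
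- If $H^2\log(1+|\mu|)\ll\ell'$, then Lemma C.1 gives $\max_s|y_s|\in\mathcal O_{m'}$, because $H^2\log T\ll\ell'$.

In both cases $v\pi$ is weak at level $m'$. If neither case held at two different levels, the ratio of their values of $\ell'$ would be at most an ordinary multiple of $H^3$. This contradicts (14) and proves the claim.

**Iteration.** At the top level, $D_n(\Theta_{\kappa_{2n+1}})\le D_n(\Theta_*)/2$, so $\|\Theta_{\kappa_{2n+1}}-\Theta_*\|\ge T^{-C}$. By (2), the largest row of this error, once normalized, is a row $g_0$ that is weak at all $2n+1$ levels.

Each use of the claim loses at most two levels. We can therefore apply Lemma D.2 successively to $g_0,v_1\pi,\dots,v_n\pi$, at decreasing levels $m_0>\dots>m_n$. This produces unit rows $v_1,\dots,v_{n+1}$ such that, for $1\le r\le n$,
$$v_{r+1}B_*\equiv0,\qquad v_{r+1}A_*\equiv\mu_rv_{r+1}-\alpha_rv_r\pmod{\mathfrak m_{m_r}},$$
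with $\mu_r,\alpha_r$ finite at level $m_r$. The ideals grow as the level decreases. Induction on $r$, and then on $i$, gives $v_{r+1}A_*^iB_*\equiv0\pmod{\mathfrak m_{m_r}}$ for all $i<r$. For $r=n$ this contradicts the controllability of $\bar\Theta_*$. ∎

**Proof of Theorem 4.1.** If $H(0)\ge H_0$, then (7) holds on $\mathcal E_T$ with $k_0=0$, since $\Theta_0=0$ and $P_0=Q$. Proposition D.1 and Lemma B.1 give the bound.

In general, Borel–Cantelli shows that $\mathcal E_T$ holds for all large $T$ almost surely. Every epoch ends almost surely, since otherwise $z_t$, and hence $w_t$, would be square summable. Let $k_0-1$ be the first epoch whose holding time is at least $H_0$. By Lemma A.2, $P_{k_0}$ exists. So (7) holds for all large $T$, and the same argument applies. ∎

## E STABILIZABLE SYSTEMS

We use two standard tools here and in Appendix F.

*Self-normalized bound* (Abbasi-Yadkori et al., 2011). Let $y_s$ be predictable vectors, let $G_0\succ0$ be fixed, and put $G_t=G_0+\sum_{s<t}y_sy_s^\top$. With probability $1-\delta$, for all $t$,
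$$\Big\|\sum_{s<t}w_sy_s^\top G_t^{-1/2}\Big\|_F^2\le c\log\frac{2\det G_t}{\delta\det G_0}.\tag{17}$$

*Small-ball bound.* Suppose each of $h$ successive nonnegative terms is at least $a$ with conditional probability at least $1/2$. By Azuma's inequality, their sum is at least $ah/4$, except with probability $e^{-h/8}$. Assumption 2.1 gives $\Pr(|b+gw_s|\ge|g|/c)\ge1/2$ for all real $b$ and $g$. The same holds for $\nu_s$ at scale $(s+1)^{-1/4}$.

**Proof of Theorem 4.2.** Equations (1)–(6) use neither controllability of $\Theta_*$ nor Schedule F. We add two polynomials, specified below, to the definition of $\mathcal E_T$, with exponents $c$ in place of $C$. This event still holds for all large $T$ almost surely. Let $k$ be large.

**Step 1: the closed loop has a cyclic vector.** Let $\mathcal X$ be the true controllable subspace, of dimension $r$. It is invariant under every $F=A_*+B_*K$, and it carries all eigenvalues of $F$ of modulus at least one. By pole placement, there is $b\in\mathcal X$ for which $\det[b,Fb,\dots,F^{r-1}b]$, computed in $\mathcal X$, is a nonzero polynomial in $K$. Let $\psi(\Theta)$ be its value at $K(\Theta)$. If $r=0$, take $\psi=1$.

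The stabilizable models form a connected open set: move along $(A+sBK,B)$ to a stable state matrix, then scale to zero. On this set $K(\cdot)$ is analytic and semialgebraic. Its image has interior points, because its derivative in $B$ at $(I/2,0)$ is onto.

So $\psi$ is a nonzero analytic semialgebraic function. It therefore satisfies an equation $\sum_ia_i(\Theta)\psi^i=0$ with polynomial coefficients and $a_0\not\equiv0$. This implies
$$|\psi(\Theta)|\ge|a_0(\Theta)|\,(2+\|\Theta\|)^{-c}.$$
Add $D=a_0^2D_n$ to item (a), and fix $\Theta^\circ$ with $D(\Theta^\circ)>0$. In epoch $k-1$, apply (6) to a loop of $\Theta^\circ$ with $\Omega\succeq I$ and $\tau=e^{cm_k}$. Then $D(\Theta^{\tau\zeta})\ge D(\Theta^\circ)/2$. Since $\|K_{k-1}\|\le t_k\le e^{m_k}$, (4) with $T=t_k$ gives $D(\Theta_k)\ge e^{-cm_k}$. Thus $\Theta_k$ is controllable and $|\psi(\Theta_k)|\ge e^{-cm_k}$.

**Step 2: the Gram matrix of the epoch.** Now put $T=t_{k+1}$, $h=T-t_k\ge T/2$, $F=F_k$ and $\Lambda=Te^{m_k}$. Schedule D gives $\|K_k\|+\log\Lambda\le cT^{1/8}$. Let $G$ be the Gram matrix of $y_s=[x_s;\nu_s]$ over the epoch. Let $\mathsf M=\prod_i\max(1,|\mu_i|)^{2h}$, where the $\mu_i$ are the eigenvalues of $F$. By Cauchy–Schwarz,
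$$G\preceq G^+:=\Lambda^c\operatorname{diag}\Big(\sum_{i\le h}F^iF^{i\top},\,I\Big).$$
Put $F$ in lower triangular Schur form with eigenvalues of increasing modulus. For $s\le h$, row $i$ of $F^s$ has norm at most $T^c\max(1,|\mu_i|)^h$. Hadamard's inequality gives $\det G^+\le\Lambda^c\mathsf M$.

Add $\det G$ to the list of polynomials. Its part of degree $2p$ in $\xi$ is the Gram determinant of the response to $\xi$ alone. Choose $\xi$, of norm at most $T^c$, whose response runs through the standard basis of $\mathbb R^p$ and then through $[b;0],[Fb;0],\dots$.

By Step 1, the Gram determinant of this response is at least $\Lambda^{-c}\det(I+EE^\top)$, where $E=(F|_{\mathcal X})^{h-N}$. By Weyl's inequalities, it is at least $\Lambda^{-c}\mathsf M$. So (1) gives $\det G\ge\Lambda^{-c}\det G^+$, and hence
$$\Lambda^{-c}G^+\preceq G\preceq G^+.$$

**Step 3: estimation error.** The matrix $G^+$ is known at time $t_k$. Apply (17) within the epoch, with $G_0=\Lambda^{-c}G^+$ and $\delta=1/T$. This gives $\|\sum w_sy_s^\top G^{-1/2}\|_F^2\le c\log\Lambda$.

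For a fixed row $g$, the small-ball bound gives $\|g\|_G^2\ge\sqrt T|g|^2/c$, except with probability $e^{-T/c}$. Take a union bound over a $\Lambda^{-c}$-net of the $G^+$-unit sphere, which has $e^{O(T^{1/8})}$ points. Step 2 extends the bound from the net to all $g$, so $G\succeq\sqrt T I/c$. Changing variables from $y_s$ to $z_s$ gives $U_{k+1}\succeq T^{1/4}I/c$. The failure probabilities are summable in $k$.

Finally,
$$\|ZV^{-1/2}\|_F^2=\sup_E\{2\operatorname{tr}(EZ^\top)-\operatorname{tr}(EVE^\top)\}$$
is subadditive in the pair $(Z,V)$. Sum over epochs. The early epochs and the ridge term contribute a finite constant, so $\|(\Theta_{k+1}-\Theta_*)U_{k+1}^{1/2}\|^2=O(T^{1/8})$. Hence $\|\Theta_{k+1}-\Theta_*\|^2=O(T^{-1/8})\to0$. ∎

## F REGRET ANALYSIS

**Proof of Theorem 4.3.** For each large $t$, the following hold with probability at least $1-c/t^2$.

- Inequality (17) holds for the regressors $z_s$, with $G_0=\lambda I$ and $\delta=t^{-2}$.
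- By Bernstein's inequality,
$$\sum_{s<t}|w_s|^2\le ct,\qquad\sum_{s<t}|\nu_s|^2\le c\sqrt t,\qquad\sum_{s<t}(w_s^\top P_*w_s-J_*)\le c\sqrt{t\log t}.$$
- If $\log\|V_t\|\le\sqrt t$, then for all real rows $g=[g_x\ g_u]$,
$$\|g\|_{V_t}^2\ge\sqrt t\,|g_u|^2/c,\qquad\|g_x\pi\|_{V_t}^2\ge t|g_x|^2/c.$$

The last item is the small-ball bound, applied to $\nu_s$ and to $w_s$ on a net of mesh $e^{-\sqrt t}$. The net error is absorbed by $V_t\succeq\lambda I$.

Let $T_0$ be the first time after which these statements always hold, together with the bound of Theorem 4.1 under Schedule F. It is finite almost surely. For constant $H\ge H_0$, we have $\Pr(T_0>t)\le c/t$.

Let $T_0\le m\le t$, and suppose the last item applies at both times. Combining it with $\|g_x\pi\|_{V_m}\le\|g\|_{V_t}+|g_u|\,\|V_m\|^{1/2}$ gives
$$\|V_t^{-1}\|\le c\Big(\frac1{\sqrt t}+\frac1m+\frac{\|V_m\|}{m\sqrt t}\Big).\tag{18}$$

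**Consistency.** Under Schedule D this is Theorem 4.2. Under Schedule F, Theorem 4.1 gives $\log\|V_m\|\le(\log m)^b$ for $m\ge T_0$ and some constant $b\ge2$. Take $m=\lfloor\exp((\tfrac12\log t)^{1/b})\rfloor$ in (18). Then $\|V_t^{-1}\|$ decays faster than every power of $1/\log t$, while the right side of (17) is polylogarithmic.

For large $t$, the epoch $k$ containing $t$ satisfies
$$U_k\succeq\tfrac12V_{\lceil t/3\rceil},\tag{19}$$
because either $t<t_k+H(t_k)$ or $V_t\preceq2U_k$. So the models in use converge to $\Theta_*$.

**Stability.** After a finite time $T_1$, every gain is close enough to $K_*$ that the closed loop contracts the $P_*$-norm by a fixed factor. Hence $\operatorname{tr}V_t\le c(\|V_{T_1+1}\|+t)$. This is at most $ct$ for $t\ge T_2:=\max(T_1,\|V_{T_1+1}\|)$.

For constant $H$, we have $\|V_m\|\le m^a$ with $a=H^C$, and we may instead take $m=\lfloor t^{1/(2a)}\rfloor$ in (18). This gives $T_1\le cT_0^{2a}$ and $T_2\le cT_0^{2a^2}$.

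**Rates.** Now (18) with $m=t$ gives $\|V_t^{-1}\|\le c/\sqrt t$. Under Schedule D we eventually have $t_{k+1}\le3t_k$, so (19) holds there as well. Let $T_*\ge3\max(T_0,T_2)$ be a time after which all these statements apply. For constant $H$ we can take $T_*\le cT_0^{2a^2}$, which proves the tail bound.

By (17), for $t\ge T_*$ both $\hat\Theta_t$ and the model in use have squared error at most $c\log t/\sqrt t$. Since $K(\cdot)$ is Lipschitz near $\Theta_*$, the same bound holds for the gain.

**Regret.** Completing the square with the Riccati equation gives
$$\mathrm R(T)\le\|x_0\|_{P_*}^2+\sum_{t<T}\|u_t-K_*x_t\|^2_{R+B_*^\top P_*B_*}+2\sum_{t<T}w_t^\top P_*\Theta_*z_t+\sum_{t<T}(w_t^\top P_*w_t-J_*).$$
For $T\ge T_*$, the last two sums are at most $c\sqrt{T\log T}$, by (17), the bound $\|V_T\|\le cT$ and the Bernstein bound. The first sum is at most
$$cT_*+c\sum_{t<T}|\nu_t|^2+c\sum_{T_*\le t<T}\frac{\log t}{\sqrt t}|x_t|^2\le c\big(T_*+\sqrt T\log T\big),$$
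by summation by parts and $\operatorname{tr}V_t\le ct$. For $T<T_*$, the total cost is at most $c\operatorname{tr}V_{T_*}\le cT_*$. ∎

**Proof of Proposition 4.4.** Since $K_0=0$, the data $(x_1,\dots,x_H,u_0,\dots,u_{H-1})$ have a positive continuous density. Consider the point where $x_{H-1}=2\sqrt\lambda$, $x_H=10\sqrt\lambda$, and all other coordinates vanish. There $\det V_H=5\lambda^2$ and $\hat\Theta_H=(\hat a,\hat b)=(4,0)$. Also $\partial\hat b/\partial u_{H-2}=x_{H-1}/\lambda\ne0$.

On a small neighborhood of this point, $t_1=H$, $\hat a\ge2$ and $x_H\ge\sqrt\lambda$. The part of the neighborhood with $0<|\hat b|\le\delta$ has probability at least $\delta/c$. There $|\hat a+\hat bK_1|<1$ forces $|K_1|\ge1/\delta$. With conditional probability $1/2$, the noise $\nu_H$ has the sign of $K_1x_H$, and then $c_H\ge R\lambda/\delta^2$. ∎
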